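\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wN}{w^{\dagger}}
\newcommand{\Ball}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Memory Determines the Order of Convergence\\ in Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately an empirical risk with $N$ independent samples in dimension $p$ can be minimized in $r$ passes when memory is limited. Let $V_N=p/N$ be the statistical accuracy and let $N$ be at least a fixed power of $p$. For a class of generalized linear models that includes logistic regression with Gaussian features, an algorithm whose memory lies between $p^{k}$ and $p^{k+1}$ bits, up to arbitrarily small powers of $p$, can reach suboptimality of order $V_N^{1+k+\dots+k^r}$ and cannot do better. The lower bound allows arbitrary computation, full knowledge of the data distribution, and any reading order that does not depend on the data. Thus convergence is at best linear with subquadratic memory and at best quadratic with subcubic memory. In particular, Newton's method with adaptive sample sizes is optimal up to two passes among all such algorithms with subcubic memory.
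\end{abstract}

\section{Introduction}\label{sec_intro}

Methods for large scale empirical risk minimization (ERM) are usually compared by the accuracy they reach after a given number of passes over the data. One or two passes are enough to reach the statistical accuracy of a well conditioned problem \cite{bottou,frostig,daneshmand}. From there on the methods separate. The guarantees for those that store a few vectors, such as variance reduced gradient descent \cite{svrg} and limited memory BFGS \cite{lbfgs}, are linear rates. The Ada Newton method of Mokhtari and Ribeiro \cite{ada} stores a Hessian. It takes one Newton step each time it doubles the sample, arrives at statistical accuracy after about two passes, and then squares its error in every further pass; see \cite{eisen,jin} for variants. These are statements about particular methods, and they leave four questions open:

\begin{itemize}
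\item[\bf(i)] Is memory of the size of a Hessian necessary for convergence that is faster than linear?
\item[\bf(ii)] Given that much memory, can a method do better than square its error in each pass?
\item[\bf(iii)] Can subsampling, reshuffling, or a better schedule of sample sizes raise the order of convergence?
\item[\bf(iv)] Do the limits apply to ordinary random data, or only to constructed worst cases?
\end{itemize}

The existing lower bounds that we know of do not answer these questions. The classical theory of iterations of maximal order \cite{traub} and the $\log\log(1/\epsilon)$ bound of Arjevani, Shamir and Shiff \cite{ass} limit the derivatives that a method may see, whereas an ERM algorithm that reads a sample sees its entire loss. The bounds of Arjevani and Shamir for finite sums \cite{as17} and for multi-round distributed optimization \cite{as15} restrict the form of the updates; those of \cite{as17} exclude Newton's method itself. Bounds that restrict only memory concern the quadratic threshold. One pass of least squares needs $\Omega(p^2)$ bits \cite{dks}. Noiseless regression from fresh samples needs $\Omega(p\log\log(1/\epsilon))$ samples with $o(p^2)$ bits \cite{ssv}, a bound recently improved to $\Omega(p\log(1/\epsilon))$ \cite{openai}. Subquadratic memory also slows down nonsmooth optimization with a gradient oracle \cite{marsden,menart}. None of these restricts an algorithm that can store a Hessian to working precision and read the data again.

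In this paper we answer (i)--(iv) with one formula. If memory lies between $p^{k+\gamma}$ and $p^{k+1-\gamma}$ bits, the best suboptimality after $r$ passes is of order
\begin{equation}\label{eqn_law}
V_N^{\,s_r},\qquad V_N:=p/N,\qquad s_r:=1+k+\dots+k^r .
\end{equation}
The exponent is $r+1$ for memory slightly above a vector and $2^{r+1}-1$ for memory slightly above a matrix (Section \ref{sec_results}). The main work is the lower bound (Section \ref{sec_analysis}). We show that, given everything the algorithm has seen, the empirical minimizer is still close to a Gaussian vector with some radius $\rho$. During the next pass there is a block of samples that is not read until late. Its effect on the minimizer involves a derivative of order $k+1$, which has too many entries to be remembered, evaluated in a direction that was unknown when the block was last read. This leaves a new Gaussian uncertainty with radius of order $V_N^{1/2}\rho^k$.

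The stage by stage structure of the argument follows round elimination for pointer chasing \cite{nw}. The reduction from arbitrary reading orders is the standard one for oblivious branching programs \cite{am,bns}. We turn bits into distances with Talagrand's inequality \cite{talagrand}, as has been done in network information theory \cite{bwo}.

\section{Empirical risk minimization}\label{sec_erm}

A sample $z=(a,y)$ consists of a feature vector $a\in\R^p$ and a label $y$. The loss is $f(w,z)=\ell(a^Tw,y)$, where $\ell$ is convex in its first argument. We write $\psi$ for the derivative of $\ell$ in that argument and $\psi^{(l)}$ for the $l$th derivative of $\psi$. Given independent samples $z_1,\dots,z_N$, the statistical loss and the empirical risk of the first $n$ samples are
\begin{equation}
L(w):=\E f(w,z),\qquad L_n(w):=\frac1n\sum_{i=1}^n f(w,z_i).
\end{equation}
The minimizers of $L$ and $L_N$ are $w^*$ and $\wN$, and the suboptimality of $w$ is
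\begin{equation}
\Delta(w):=L_N(w)-\inf L_N .
\end{equation}
In the models that we consider $\|\wN-w^*\|^2$ is of order $V_N=p/N$, which is why we call $V_N$ the statistical accuracy.

An \emph{algorithm with $S$ bits of memory} has a random seed that is independent of the data and is not charged to memory. The seed determines a schedule $i_1,\dots,i_T$ of sample indices. At time $t$ the algorithm replaces its state in $\{0,1\}^S$ with an arbitrary function of the state, the sample $z_{i_t}$, the time and the seed. The output is an arbitrary function of the final state and the seed. All of these functions may depend on the distribution of $z$. As in \cite{ada}, the \emph{number of passes} is $T/N$. We say that the algorithm makes $r$ \emph{scans} if its schedule is $1,\dots,N$ repeated $r$ times.

This model contains gradient, quasi-Newton, Newton and tensor methods. It also contains stochastic gradient descent with or without replacement, the variance reduced method of \cite{svrg}, uniformly subsampled Newton methods, and Ada Newton with a fixed growth factor. An algorithm may keep any sketch or subset of the samples that fits in memory.

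Throughout we fix an integer $k\ge1$, a number $\gamma\in(0,1/2]$, and a regularity constant $\kappa\ge1$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $k,\gamma,\kappa$, and $p$ is sufficiently large in terms of them. With $s_r$ as in \eqref{eqn_law}, we work in the range
\begin{equation}\label{eqn_range}
N\ge p^{5k+11},\qquad s_r\log N\le p^{\gamma/10}.
\end{equation}
The second condition says that the number of digits requested is at most a small power of $p$.

\section{Optimal order of convergence}\label{sec_results}

Our main result is the following lower bound. Its assumptions are stated in Section \ref{sec_analysis}, where we also explain how they cover logistic regression with Gaussian features.

\begin{theorem}\label{thm_lower}
Suppose that Assumptions \ref{ass_reg} and \ref{ass_noise} and condition \eqref{eqn_range} hold. Let $w$ be the output of an algorithm with $S\le p^{k+1-\gamma}$ bits of memory. Then each of the following holds with probability at least $1-p^{-\gamma/4}$.
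\begin{itemize}
\item[(a)] Let $r\ge0$ be fixed. If the algorithm makes at most $r+1-\gamma$ passes, with any schedule, then
\begin{equation}
\Delta(w)\ge c_r\,V_N^{\,s_r}.
\end{equation}
Here $c_r>0$ and the required size of $p$ may also depend on $r$.
\item[(b)] Let $r$ be arbitrary subject to \eqref{eqn_range}. If the algorithm makes $r$ scans, then
\begin{equation}
\Delta(w)\ge (cV_N)^{s_r}\quad\text{for }k\ge2,\qquad
\Delta(w)\ge \Big(\frac{cV_N}{r+1}\Big)^{r+1}\quad\text{for }k=1 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof} See Section \ref{sec_analysis}. \end{proof}

The exponent $s_r$ is attained by Algorithm \ref{alg_taylor}, which uses the statistical loss as it is and expands only the sampling error $L_N-L$. For $k=1$ this is the gradient correction of \cite{dane}, with $L$ in place of a local risk. Algorithm \ref{alg_taylor} needs to know $L$, so its purpose is to show that Theorem \ref{thm_lower} is sharp. For a method that does not know $L$ we use Ada Newton with growth factor two and no regularizer. It takes one unit Newton step on $L_n$ for each $n=m_0,\dots,\lfloor N/4\rfloor,\lfloor N/2\rfloor,N$, which costs at most two passes, and continues with unit Newton steps on $L_N$. As in \cite{ada}, it is given a point that is statistically accurate for the initial sample size $m_0$.

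\begin{algorithm}[t]
\caption{Taylor correction of order $k$}\label{alg_taylor}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Statistical loss $L$ and number of scans $r$. Set $w_0=w^*$.
\FOR{$j=1,\dots,r$}
\STATE Scan the data and accumulate $\nabla L_N(w_{j-1}),\dots,\nabla^kL_N(w_{j-1})$.
\STATE Form the Taylor polynomial $Q$ of degree $k-1$ of $\nabla L_N-\nabla L$ at $w_{j-1}$.
\STATE Obtain $w_j$ by solving $\nabla L(w)+Q(w)=0$ with the iteration in Lemma \ref{lem_surrogate}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_upper}
Suppose that Assumption \ref{ass_reg} and condition \eqref{eqn_range} hold. With $O(p^ks_r\log N)$ bits of memory, and with probability at least $1-pe^{-p}$:
\begin{itemize}
\item[(a)] Algorithm \ref{alg_taylor} reaches $\Delta(w_r)\le(CV_N)^{s_r}$ after $r$ scans.
\item[(b)] Let $k=2$ and $p^{11}\le m_0\le N/2$. Started from a point within squared distance $\kappa p/m_0$ of $w^*$, Ada Newton reaches $\Delta(w)\le (CV_N)^{2^{r-1}}$ after $r\ge2$ passes.
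\end{itemize}
\end{theorem}

\begin{proof} See Section \ref{app_upper} in the Appendix. \end{proof}

For $k=2$ and fixed $r$, no algorithm with $p^{3-\gamma}$ bits gets below the order $V_N^{2^{r+1}-1}$ in $r$ passes, and Ada Newton reaches the order $V_N^{2^{r+1}}$ in $r+2$ passes. It is therefore optimal up to two passes, even against algorithms that know the distribution. The next proposition restates the two theorems in terms of a target accuracy.

\begin{proposition}\label{prop_eps}
Suppose that Assumptions \ref{ass_reg} and \ref{ass_noise} hold, that $N\ge p^{5k+11}$, and that $\exp(-p^{\gamma/20})\le\epsilon\le1/N$. If $p^{k+\gamma}\le S\le p^{k+1-\gamma}$, the least number of scans that gives $\Delta(w)\le\epsilon$ with probability $1/2$ is
\begin{equation}
\Theta\Big(\frac{\log(1/\epsilon)}{\log N}\Big)\quad\text{for }k=1,\qquad
\log_k\frac{\log(1/\epsilon)}{\log N}+O(1)\quad\text{for }k\ge2 .
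\end{equation}
\end{proposition}

\begin{proof}
Put $E=\log(1/\epsilon)/\log N\ge1$. The bounds in Theorems \ref{thm_lower}(b) and \ref{thm_upper}(a) lie between $N^{-2s_r}$ and $N^{-s_r/2}$. Hence $s_r\ge E/2$ is necessary and $s_r\ge2E$ is sufficient. The first $r$ with $s_r\ge 2E$ has $s_r\le(2k+1)E$, so \eqref{eqn_range} holds for all the values of $r$ involved, and Algorithm \ref{alg_taylor} fits in $p^{k+\gamma}$ bits.
\end{proof}

\section{Convergence Analysis}\label{sec_analysis}

This section proves Theorem \ref{thm_lower}. We use two assumptions.

\begin{assumption}\label{ass_reg}
The features satisfy $\|a\|\le p$ almost surely and $\E|u^Ta|^{2k+6}\le\kappa$ for all unit vectors $u$. The loss $L$ has a minimizer $w^*$ with $\|w^*\|\le p$ and $H:=\nabla^2L(w^*)\succeq I/\kappa$. Almost surely, $|\psi^{(l)}(t,y)|\le\kappa$ for $0\le l\le k+2$ and $|t-a^Tw^*|\le1$.
\end{assumption}

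\begin{assumption}\label{ass_noise}
There are three disjoint sets of coordinates $U_0,U_1,U_2$, each of size $q\ge p/\kappa$, whose features are independent copies of one symmetric random variable and are independent of the remaining features and the label. Moreover, $\E\,\psi(a^Tw^*,y)^2\ge1/\kappa$ and $\E\,\psi^{(k)}(a^Tw^*,y)^2\ge1/\kappa$.
\end{assumption}

Assumption \ref{ass_reg} makes the problem smooth and well conditioned. Assumption \ref{ass_noise} makes the derivative of order $k+1$ of the empirical risk fluctuate in many entries. Some condition on $\psi^{(k)}$ is needed, because least squares is solved in one pass by storing a matrix.

For logistic regression with $a\sim\mathcal N(0,I)$ and labels drawn from the model with $\|w^*\|=1$, rotate so that $w^*$ is the first basis vector and condition each feature on being at most $\sqrt p$ in absolute value. The conditioned model satisfies both assumptions for every $k$, with $\kappa$ depending only on $k$. Conditioning changes the law of the dataset by at most $2Npe^{-p/2}$ in total variation, which is negligible under \eqref{eqn_range}. A general covariance reduces to this case by a linear change of variables, which does not affect $\Delta$.

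We first replace algorithms with communication protocols. Fix disjoint sets $B_0,\dots,B_r$ of sample indices, with sizes $n_0,\dots,n_r$. Player $j$ holds the samples in $B_j$. All other samples are written on a public board. The players write on the board in a fixed order, and each message has a fixed length and is a function of the board and the samples of its writer. The output is a function of the final board. We call the protocol \emph{staged} if it can be cut into consecutive stages $0,\dots,r$ such that player $j$ writes nothing during stage $j$.

\begin{proposition}\label{prop_reduction}
For every value of its seed, an algorithm with $S$ bits of memory can be simulated by a staged protocol with the following parameters.
\begin{itemize}
\item[(a)] If it makes at most $r+1-\gamma$ passes, then $n_j\ge c_rN$ and each player writes at most $C_rS$ bits, where $c_r,C_r>0$ depend only on $r$ and $\gamma$, provided that $N$ is large in terms of $r$ and $\gamma$.
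\item[(b)] If it makes $r$ scans, then the sizes $n_j$ can be any numbers with sum at most $N$, and each player writes at most $rS$ bits.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases a player runs the algorithm over an interval of the schedule that contains only its own samples and public ones, and then writes the state. An interval that contains only public samples needs no message.

For (b), list the public samples first and then the consecutive blocks $B_r,B_{r-1},\dots,B_0$. For $j<r$, end stage $j$ just before $B_j$ is read in scan $j+1$. Stage $0$ does not meet $B_0$. Stage $j\ge1$ begins with $B_{j-1}$ in scan $j$, immediately after $B_j$ has been read, so it does not meet $B_j$.

For (a), put $\zeta=\gamma/(4(r+1))$ and cut the schedule into $r+1$ stages with at most $(1-2\zeta)N$ reads each. At most $\zeta N$ samples are read more than $t=(r+1)/\zeta$ times. Hence for each $j$ there is a set $A_j$ of at least $\zeta N$ samples that are read at most $t$ times in total and never in stage $j$. For an integer $K$, cut the stages into at most $2(r+1)K$ intervals of length at most $N/K$. Give each interval and each sample an independent uniform color in $\{0,\dots,r\}$. Let $B_j$ consist of the samples in $A_j$ that have color $j$ and are read only in intervals of color $j$. These sets are disjoint, and
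\begin{equation}
\E|B_j|\ge\zeta N(r+1)^{-t-1},\qquad \operatorname{Var}|B_j|\le 2(r+1)N^2/K+N,
\end{equation}
the second bound being the Efron--Stein inequality. If $K$ and $N$ are large in terms of $r$ and $\gamma$, Chebyshev's inequality gives a coloring in which every $|B_j|$ is at least half its mean. An interval of color $j$ contains only public samples and samples of $B_j$. If it lies in stage $j$, it contains only public samples.
\end{proof}

The next proposition is the step that is repeated once in every stage. A player holds a Gaussian matrix $Z$ about which it has said little, and the other players hold a vector $v$. The product $Zv$ need not be unpredictable, because the player may have anticipated the likely directions of $v$. We give these directions away and show that what is left behaves as if $Z$ were new. Mutual information is denoted by $\mathcal I$ and measured in nats.

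\begin{proposition}\label{prop_hide}
Let $X$ and $X'$ be conditionally independent given $\Pi$. Let $G=(G^\circ,Z)$ be a function of $X$, where $Z$ is a $q\times d$ standard Gaussian matrix independent of $G^\circ$, and suppose that $\mathcal I(G;\Pi)\le D$. Let $v\in\R^d$ be a function of $(\Pi,X')$ with $\|v\|\le2$, and let $0<t<d$. Then there is an orthogonal projection $P$ of rank at most $t$, determined by $\Pi$, and on an extended probability space a standard Gaussian matrix $Z'$, independent of $(\Pi,G^\circ,ZP,X')$, such that
\begin{equation}\label{eqn_hide}
\E\,\|(Z-Z')P^\perp v\|^2\le 8D/t,\qquad P^\perp:=I-P .
\end{equation}
\end{proposition}

\begin{proof}
The matrix $M=\E[vv^T\mid\Pi]$ has trace at most $4$. Let $P$ project onto its $\lfloor t\rfloor$ leading eigenvectors, so that $\|P^\perp MP^\perp\|\le4/t$. Put $\Pi^+=(\Pi,G^\circ,ZP)$.

Fix a value of $\Pi$, and hence of $P$. Under the unconditional law of $G$, the matrix $ZP^\perp$ is independent of $(G^\circ,ZP)$ and has the standard Gaussian law $\Gamma_P$ on a subspace. The chain rule for relative entropy therefore gives
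\begin{equation}
\E\,\mathrm{KL}\big(\mathrm{law}(ZP^\perp\mid\Pi^+)\,\big\|\,\Gamma_P\big)
\le\E\,\mathrm{KL}\big(\mathrm{law}(G\mid\Pi)\,\big\|\,\mathrm{law}(G)\big)\le D .
\end{equation}
Talagrand's inequality \cite{talagrand} states that $W_2(\mu,\Gamma)^2\le2\,\mathrm{KL}(\mu\|\Gamma)$ for every law $\mu$ and standard Gaussian law $\Gamma$, where $W_2$ is the quadratic Wasserstein distance. Given $\Pi^+$ and $Z$, use fresh randomness to draw $Z'P^\perp$ from an optimal coupling of the two laws on the left, and draw $Z'P$ as an independent Gaussian. Then $Z'$ is standard Gaussian given $\Pi^+$, and $\E\|(Z-Z')P^\perp\|_F^2\le2D$.

Since $\Pi^+$ adds to $\Pi$ only a function of $(\Pi,X)$, the variables $X$ and $X'$ remain independent given $\Pi^+$. Hence $Z'$ is independent of $(\Pi^+,X')$. Finally, $(Z,Z')$ and $v$ are independent given $\Pi$. Averaging over $v$ bounds the left side of \eqref{eqn_hide} by $(4/t)\,\E\|(Z-Z')P^\perp\|_F^2$.
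\end{proof}

We apply Proposition \ref{prop_hide} with $Z$ formed from entries of the derivative of order $k+1$ of the silent player's risk, and with $v$ formed from monomials of degree $k$ in the current error. Then $d$ is of order $p^k$ and $\|Zv\|^2$ is of order $p$. The right side of \eqref{eqn_hide} is negligible when $D$ is well below $p^{k+1}$, which explains the memory threshold. Iteration over the stages gives the following bound.

\begin{proposition}\label{prop_staged}
Suppose that Assumptions \ref{ass_reg} and \ref{ass_noise} and condition \eqref{eqn_range} hold. Consider a staged protocol in which $n_j\ge N/p$ for all $j$ and each player writes at most $p^{k+1-0.9\gamma}$ bits. With probability at least $1-p^{-\gamma/4}$ its output satisfies
\begin{equation}\label{eqn_staged}
\Delta(w)\ge\prod_{j=0}^r\Big(cV_N\frac{n_j}{N}\Big)^{k^{r-j}} .
\end{equation}
\end{proposition}

\begin{proof} See Section \ref{app_staged} in the Appendix. \end{proof}

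Theorem \ref{thm_lower} follows from Propositions \ref{prop_reduction} and \ref{prop_staged} after conditioning on the seed. The bounds on the number of bits hold because $r\le s_r\le p^{\gamma/10}$, and because $C_r\le p^{\gamma/10}$ for fixed $r$ and large $p$. Part (a) is then immediate. For part (b) take $n_j=\lfloor\pi_jN\rfloor$ with $\pi_j=k^{r-j}/s_r$. The product in \eqref{eqn_staged} is at least $(cV_Ne^{-\mathrm{Ent}}/2)^{s_r}$, where $\mathrm{Ent}=\sum_j\pi_j\log(1/\pi_j)$. For $k=1$ this entropy is $\log(r+1)$. For $k\ge2$ we have $k^{-j}/2\le\pi_j\le k^{-j}$, so it is bounded independently of $r$.

\section{Discussions}

The results give the following answers to the questions of Section \ref{sec_intro}, in the range \eqref{eqn_range}.

\begin{itemize}
\item[\bf(i)] With $p^{2-\gamma}$ bits, the number of correct digits grows at most linearly in the number of scans, by $O(\log N)$ per scan. This applies to every limited memory quasi-Newton method.
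\item[\bf(ii)] With $p^{3-\gamma}$ bits, quadratic convergence is the best possible. More generally, each further unit in the order of convergence costs a factor of $p$ in memory.
\item[\bf(iii)] For any fixed number of passes, no schedule chosen independently of the data has a better exponent than repeated scans. An additional fraction of a pass does not change the exponent.
\item[\bf(iv)] The limits hold with high probability for independent samples from a known distribution with constant condition number.
\end{itemize}

Proposition \ref{prop_staged} also applies to distributed ERM. Let $m$ machines, with $r+1\le m\le p$, hold $N/m$ samples each and broadcast $p^{k+1-\gamma}$ bits in each of $r$ rounds. Make all but $r+1$ machines public and order the messages of each round as in a scan. The resulting protocol is staged, so $\Delta(w)\ge(cV_N/m)^{s_r}$ with high probability.

Although Theorem \ref{thm_lower} concerns accuracies below $V_N$, it has a consequence for statistical accuracy itself. Take the uniform distribution on $N=p^{5k+11}$ samples as a new population, draw $N'\ge pN$ points from it, and present them sorted by their original index. A scan of the sorted list can be simulated by a scan of the original samples, with the multiplicities included in the seed, and the excess risk for the new population is $\Delta$. By Proposition \ref{prop_eps}, for $k\ge2$ and $\log N'\le p^{\gamma/20}$, reaching excess risk $p/N'$ with $p^{k+1-\gamma}$ bits takes $\log_k(\log N'/\log p)-O(1)$ scans. So no guarantee of a constant number of scans to statistical accuracy survives if the data are not shuffled.

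Two limitations remain. We have not tried to minimize the power of $p$ in \eqref{eqn_range}, most of which is spent on a central limit theorem. We have also not covered algorithms that use the data to decide which sample to read next.

\section{Appendix}

We prove two lemmas, followed by Proposition \ref{prop_staged} and Theorem \ref{thm_upper}. For a tensor $T$, we write $\|T\|$ for its norm as a multilinear form, $\|T\|_F$ for its Frobenius norm, and $T[x^l]$ for its contraction with $l$ copies of $x$. For a set $B$ of sample indices define
\begin{equation}
F_B(w):=\frac1N\sum_{i\in B}\big(f(w,z_i)-L(w)\big),\qquad \delta:=\sqrt{p/N},\qquad \Ball:=\{w:\|w-w^*\|\le p\delta\}.
\end{equation}

\begin{lemma}\label{lem_reg}
Suppose that Assumption \ref{ass_reg} holds and $N\ge p^{2k+7}$. For every fixed $B$, with probability at least $1-e^{-p}$, we have for all $w\in\Ball$ and $1\le l\le k+2$
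\begin{equation}\label{eqn_reg}
\|\nabla^lF_B(w)\|\le C\delta+C\|w-w^*\|,\qquad \|\nabla^2L_N(w)-H\|\le Cp\delta,\qquad\|\nabla^3L_N(w)\|\le C,
\end{equation}
and $L_N$ has a unique minimizer $\wN$, which satisfies $\|\wN-w^*\|\le C\delta$.
\end{lemma}

\begin{proof}
We have $\nabla^lf(w,z)[u^l]=\psi^{(l-1)}(a^Tw,y)(a^Tu)^l$. For a unit vector $u$ and $l\le k+3$, both this quantity at $w^*$ and $|a^Tu|^l$ are bounded by $\kappa p^l$ and have second moment at most $C$. Apply Bernstein's inequality on a net of the sphere with a small constant mesh and $e^{O(p)}$ points. The deviations are at most $C\delta+Cp^{l+1}/N\le C'\delta$. The norm of a symmetric tensor, and the supremum of the seminorm $u\mapsto(N^{-1}\sum_i|a_i^Tu|^l)^{1/l}$, are within a constant factor of their maxima on the net. Hence, with probability at least $1-e^{-p}$,
\begin{equation}
\|\nabla^lF_B(w^*)\|\le C\delta,\qquad \|\nabla^l(L_N-L)(w^*)\|\le C\delta,\qquad \sup_{\|u\|=1}\frac1N\sum_{i=1}^N|a_i^Tu|^l\le C .
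\end{equation}
On $\Ball$ we have $|a^T(w-w^*)|\le p^2\delta\le1$. The last bound therefore shows that the derivatives of $F_B$ and $L_N$ of orders $2$ to $k+3$ are at most $C$ on $\Ball$, and \eqref{eqn_reg} follows. In particular $\nabla^2L_N\succeq I/(2\kappa)$ on $\Ball$. Together with $\|\nabla L_N(w^*)\|\le C\delta$ and convexity, this gives the claim about $\wN$.
\end{proof}

The second lemma describes what can be computed when one block of samples is known only through a Taylor polynomial.

\begin{lemma}\label{lem_surrogate}
Work on the event of Lemma \ref{lem_reg}. Let $\|\mu-w^*\|\le p\delta/4$ and $0<\lambda\le\delta$. Let $Q$ be either zero or the Taylor polynomial of degree $k-1$ of $\nabla F_B$ at $\mu$. Put
\begin{equation}
\Phi:=\nabla L_N-\nabla F_B+Q,\qquad R:=\nabla F_B(\wN)-Q(\wN).
\end{equation}
Starting from $\mu$, repeat $u\leftarrow u-H^{-1}\Phi(u)$, with an error of norm at most $\lambda$ in each step. After $\lceil\log_2(1/\lambda)\rceil+1$ steps,
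\begin{equation}\label{eqn_surrogate}
\|u-\wN-H^{-1}R\|\le C\big(p\delta\|R\|+\lambda\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eqn_reg}, the Jacobian of $\Phi$ is $H+O(p\delta)$ on $\Ball$, and $\|R\|\le C\delta$ for both choices of $Q$. Since $\Phi(\wN)=-R$, one step from $u\in\Ball$ to $u'$ satisfies
\begin{equation}\label{eqn_step}
\|u'-\wN-H^{-1}R\|\le Cp\delta\|u-\wN\|+\lambda .
\end{equation}
As $Cp\delta\le1/2$, the iterates stay within $p\delta/2$ of $\wN$, and hence in $\Ball$. After $\lceil\log_2(1/\lambda)\rceil$ steps they are within $C(\|R\|+\lambda)$ of $\wN$. One more use of \eqref{eqn_step} gives \eqref{eqn_surrogate}.
\end{proof}

\subsection{Proof of Proposition \ref{prop_staged}}\label{app_staged}

Write $F_j=F_{B_j}$, read the indices of the sets $U_j$ modulo $3$, and put
\begin{equation}
\lambda=N^{-s_r-1},\qquad\theta=1/\log p,\qquad\eta=p^{-0.4\gamma}.
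\end{equation}
An event is called \emph{likely} if it fails with probability $O(\eta)$. We use a bounded number of likely events in each stage, among them the event of Lemma \ref{lem_reg} for $B_j$. They are combined by a union bound. We never condition on them, so they do not affect any statement about independence.

By Assumption \ref{ass_noise}, $L$ is invariant under a change of sign of any coordinate in $U_0\cup U_1\cup U_2$. Its minimizer is unique, so $w^*$ vanishes on these coordinates, and the corresponding features are independent of $(a^Tw^*,y)$. If $\nu$ is their variance, $H$ acts on vectors supported on these coordinates as multiplication by $h=\nu\,\E\psi'(a^Tw^*,y)$. By Assumption \ref{ass_reg}, both $h$ and $\nu$ lie between $c$ and $C$.

\paragraph{Gaussian approximation.}
Define
\begin{equation}
T_0=\frac{N}{\sqrt{n_0}}\nabla F_0(w^*),\qquad T_j=\frac{N}{\sqrt{n_j}}\nabla^{k+1}F_j(w^*)\quad(j\ge1).
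\end{equation}
Zhai \cite[Theorem 1.1]{zhai} proved the following. If $Y_1,\dots,Y_n$ are independent and identically distributed centered vectors in $\R^m$ with $\|Y_i\|\le b$ almost surely, then $n^{-1/2}\sum_iY_i$ is within $W_2$ distance $5\sqrt m\,b\,(1+\log n)/\sqrt n$ of the Gaussian vector with the same covariance. For $T_j$ we have $m\le p^{k+1}$, $b\le2\kappa p^{k+1}$ and $n_j\ge p^{5k+10}$, so this distance is at most $p^{-k-3}$. Player $j$ can therefore use private randomness to draw a centered Gaussian tensor $G_j$ with the covariance of $T_j$, such that
\begin{equation}\label{eqn_clt}
\|T_j-G_j\|_F\le p^{-k-2}
\end{equation}
is likely. Let $X_j$ consist of the samples in $B_j$ and of $G_j$, and let $X_{-j}=(X_i)_{i\ne j}$. The variables $X_0,\dots,X_r$ and the public samples are independent.

For $j\ge1$, call an entry of $T_j$ or $G_j$ \emph{hidden} if its $k+1$ indices are distinct, one of them lies in $U_j$, and the other $k$ lie in $U_{j-1}$. The summands of a hidden entry of $T_j$ are $\psi^{(k)}(a^Tw^*,y)$ times a product of $k+1$ independent symmetric features. Such an entry has variance $\beta^2=\nu^{k+1}\E\psi^{(k)}(a^Tw^*,y)^2$, which lies between $c$ and $C$. It is uncorrelated with every entry whose indices are not a permutation of its own, because in the product of the two some symmetric feature appears exactly once. Consequently
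\begin{equation}
G_j=G_j^\circ+\beta Z_j^{\rm sym}.
\end{equation}
Here $G_j^\circ$ vanishes on the hidden entries, $Z_j$ is a standard Gaussian matrix independent of $G_j^\circ$, with rows indexed by $U_j$ and columns by the $k$-element subsets of $U_{j-1}$, and $Z_j^{\rm sym}$ is the symmetric tensor that has the entries of $Z_j$ in the hidden positions and is zero elsewhere. In the same way $G_0=G_0^\circ+\beta_0Z_0$, where $Z_0$ is a standard Gaussian vector supported on $U_0$ and independent of $G_0^\circ$, and $c\le\beta_0\le C$.

\paragraph{The induction hypothesis.}
We add messages to the protocol and leave the original ones unchanged. Every message, including a few that consist of real numbers, is a function of the board and of a single $X_i$. Hence $X_0,\dots,X_r$ are conditionally independent given the board at all times. Let $\Pi_j$ be the board at the end of stage $j$, and put $\rho_{-1}=1$.

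We construct a point $\mu_j$ and a number $\rho_j>0$, both determined by $\Pi_j$, and a standard Gaussian vector $g_j$ that is supported on $U_j$ and \emph{independent of $(\Pi_j,X_{-j})$}. Outside an event of probability $O((j+1)\eta)$, they satisfy, in stage $j$ and all earlier stages,
\begin{gather}
\wN-\mu_j=\rho_j\Big(\frac{g_j}{\sqrt q}+e_j\Big),\qquad\|e_j\|\le\theta,\qquad\|(e_j)_{U_{j+1}}\|\le p^{-k-1},\label{eqn_inv1}\\
c\,\frac{\sqrt{pn_j}}{N}\,\rho_{j-1}^k\ \le\ \rho_j\ \le\ C\,\frac{\sqrt{pn_j}}{N}\,\rho_{j-1}^k .\label{eqn_inv2}
\end{gather}
The constants do not depend on $j$. Relation \eqref{eqn_inv2} implies $N^{-s_j}\le\rho_j\le C\delta$. We also have $\sqrt{n_j}/N\ge\delta/p$ and $p^3\delta\le p^{-k-2}$. Once \eqref{eqn_inv2} holds up to stage $j-1$, these give
\begin{equation}\label{eqn_negligible}
(p\delta)^2\rho_{j-1}^k+\lambda\ \le\ 2p^{-k-2}\,\frac{\sqrt{n_j}}{N}\,\rho_{j-1}^k .
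\end{equation}

At the end of stage $j$, the players other than $j$ run the iteration of Lemma \ref{lem_surrogate} with $B=B_j$ and with $\mu$ and $Q$ as specified below. In each step, player $i\ne j$ writes $\nabla F_i(u)$ using $O(s_r\log N)$ bits per coordinate. The coefficients of $Q$ are written to the same precision. This determines $H^{-1}\Phi(u)$ up to error $\lambda$. Numbers that are out of range, which happens only if a likely event fails, are replaced by zero.

\paragraph{Stage $0$.}
Player $0$ writes $G_0^\circ$ and nothing else. The iteration is run with $\mu=w^*$ and $Q=0$ and ends at a point $u$. By \eqref{eqn_reg} we have $R=\nabla F_0(w^*)+O((p\delta)^2)$. Thus \eqref{eqn_surrogate}, \eqref{eqn_clt} and \eqref{eqn_negligible} give
\begin{equation}
\wN=u-\frac{\sqrt{n_0}}{N}\Big(H^{-1}G_0^\circ+\frac{\beta_0}{h}Z_0+O(p^{-k-2})\Big).
\end{equation}
The hypothesis holds with $\mu_0=u-(\sqrt{n_0}/N)H^{-1}G_0^\circ$, $g_0=-Z_0$ and $\rho_0=\beta_0\sqrt{n_0q}/(hN)$.

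\paragraph{Stage $j\ge1$: construction.}
Abbreviate $\mu=\mu_{j-1}$, $\rho=\rho_{j-1}$, $g=g_{j-1}$ and $Z=Z_j$. First, player $j$ writes the rounded coefficients of the Taylor polynomial $Q$ of degree $k-1$ of $\nabla F_j$ at $\mu$. Call the resulting board $\Pi$. Up to this point player $j$ has written only bits: its original messages, its gradients in earlier stages, and $Q$. Their number is at most
\begin{equation}
p^{k+1-0.9\gamma}+Crp(s_r\log N)^2+Cp^ks_r\log N\ \le\ D:=C'p^{k+1-0.9\gamma}.
\end{equation}
Each message of another player is conditionally independent of $X_j$ given the preceding board. The chain rule therefore gives $\mathcal I(G_j;\Pi)\le\mathcal I(X_j;\Pi)\le D$.

Let $u$ be the point that the iteration with this $\mu$ and $Q$ will produce, and put $x=u-\mu$. Both are functions of $(\Pi,X_{-j})$. Define
\begin{equation}
v_J=\prod_{i\in J}\frac{x_i}{\rho}\qquad(J\subseteq U_{j-1},\ |J|=k),
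\end{equation}
and replace $v$ by zero if $\|v\|>2$. Apply Proposition \ref{prop_hide} with $X=X_j$, $X'=X_{-j}$ and $t=\eta q^k$ to obtain $P$ and $Z'$.

Player $j$ now writes $G_j^\circ$ and $ZP$ exactly and is silent for the rest of the stage. No bound on the information it has released is needed after this point. The other players write their original messages of stage $j$ and run the iteration. Hence $\Pi_j$ is a function of $(\Pi,G_j^\circ,ZP,X_{-j})$, and it determines $u$, $x$ and $v$. Identifying vectors indexed by $U_j$ with vectors in $\R^p$, set
\begin{equation}\label{eqn_defs}
\begin{gathered}
\mu_j=u-\frac{\sqrt{n_j}}{N}\Big(\frac{H^{-1}G_j^\circ[x^k]}{k!}+\frac{\beta\rho^k}{h}ZPv\Big),\\
\rho_j=\frac{\beta\sqrt{n_jq}}{hN}\,\rho^k\,\|P^\perp v\|,\qquad g_j=-\frac{Z'P^\perp v}{\|P^\perp v\|}.
\end{gathered}
\end{equation}
If $P^\perp v=0$, let $\rho_j=1$ and let $g_j$ be the first column of $Z'$. The matrix $Z'$ is independent of $(\Pi_j,X_{-j})$, and $g_j$ is its product with a unit vector determined by $\Pi_j$. So $g_j$ is standard Gaussian and independent of $(\Pi_j,X_{-j})$, as required.

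\paragraph{Stage $j\ge1$: estimates.}
It is likely that $\|g\|\le1.5\sqrt q$. The hypothesis for $j-1$ then gives $\|\wN-\mu\|\le2\rho\le C\delta$, so Lemma \ref{lem_surrogate} applies. Taylor's theorem and \eqref{eqn_reg} give
\begin{equation}
R=\frac{1}{k!}\nabla^{k+1}F_j(w^*)\big[(\wN-\mu)^k\big]+O\big((p\delta)^2\rho^k\big),\qquad\|R\|\le Cp\delta\rho^k .
\end{equation}
By \eqref{eqn_surrogate} we get $\|u-\wN\|\le Cp\delta\rho$. Combined with \eqref{eqn_inv1} for $j-1$, this yields
\begin{equation}\label{eqn_x}
\|x/\rho-g/\sqrt q\|\le2\theta,\qquad\|x_{U_j}\|\le2p^{-k-1}\rho .
\end{equation}
It also allows us to replace $\wN-\mu$ by $x$ in the expansion of $R$ without changing the order of the error. Using \eqref{eqn_surrogate}, \eqref{eqn_clt} and \eqref{eqn_negligible} we arrive at
\begin{equation}\label{eqn_expand}
\wN=u-\frac{\sqrt{n_j}}{N}\Big(\frac{H^{-1}G_j[x^k]}{k!}+O(p^{-k-2}\rho^k)\Big).
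\end{equation}

The vector $Z^{\rm sym}_j[x^k]/k!$ is supported on $U_j\cup U_{j-1}$. On $U_j$ it equals $\rho^kZv$, provided that $v$ was not replaced by zero, which we check below. Write its restriction to $U_{j-1}$ as $\rho^k\xi$. Every term of $\xi$ contains a factor $x_i$ with $i\in U_j$. The event $\|Z\|_F\le p^{k+1}$ is likely by Markov's inequality, and with \eqref{eqn_x} it gives $\|\xi\|\le C$. Substituting \eqref{eqn_defs} into \eqref{eqn_expand}, we find that the identity in \eqref{eqn_inv1} holds with
\begin{equation}\label{eqn_e}
e_j=-\frac{(Z-Z')P^\perp v+\xi+O(p^{-k-2})}{\sqrt q\,\|P^\perp v\|}.
\end{equation}

It remains to bound the denominator and the first term of the numerator. Let $v^\circ_J=q^{-k/2}\prod_{i\in J}g_i$. Then $\|v^\circ\|^2$ is a multiple of a $U$-statistic, with mean $\binom qk q^{-k}=1/k!+O(1/q)$ and variance $O(1/q)$. Moreover $\E[v^\circ v^{\circ T}]=q^{-k}I$. The projection $P$ is a function of $(\Pi_{j-1},X_j)$, so it is independent of $g$, and $\E\|Pv^\circ\|^2\le tq^{-k}=\eta$. It is therefore likely that
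\begin{equation}
0.9\le\sqrt{k!}\,\|v^\circ\|\le1.1,\qquad\sqrt{k!}\,\|Pv^\circ\|\le0.1 .
\end{equation}
Before any replacement, $\|v-v^\circ\|\le\|(x/\rho)^{\otimes k}-(g/\sqrt q)^{\otimes k}\|_F\le C\theta$ by \eqref{eqn_x}. Hence $v$ is not replaced, and
\begin{equation}
\frac{1}{2\sqrt{k!}}\le\|P^\perp v\|\le2 .
\end{equation}
This proves \eqref{eqn_inv2}. By \eqref{eqn_hide} and Markov's inequality, the event $\|(Z-Z')P^\perp v\|\le\theta\sqrt q/(4\sqrt{k!})$ fails with probability at most
\begin{equation}
\frac{CD}{\eta\,\theta^2q^{k+1}}=O\big(p^{-0.5\gamma}\log^2p\big),
\end{equation}
so it is likely. Then \eqref{eqn_e} gives $\|e_j\|\le\theta/2+O(q^{-1/2})\le\theta$. The first two terms in the numerator of \eqref{eqn_e} vanish on $U_{j+1}$, so $\|(e_j)_{U_{j+1}}\|\le p^{-k-1}$. This completes the induction.

\paragraph{Conclusion.}
The output $w$ is determined by $\Pi_r$, and $g_r$ is independent of $\Pi_r$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence
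\begin{equation}
\Pr\big(\|w-\mu_r-\rho_rg_r/\sqrt q\|\le\rho_r/2\big)\le\Pr\big(\|g_r\|\le\sqrt q/2\big)\le e^{-cq}.
\end{equation}
With \eqref{eqn_inv1} this gives $\|w-\wN\|\ge\rho_r/4$, except with probability $O((r+1)\eta)=O(p^{-0.3\gamma})$, which is at most $p^{-\gamma/4}$. The risk $L_N$ is convex and is $1/(2\kappa)$-strongly convex on $\Ball$, which contains the ball of radius $\rho_r/4$ around $\wN$. Therefore $\Delta(w)\ge c\rho_r^2$. Unrolling \eqref{eqn_inv2} gives \eqref{eqn_staged}. \qed

\subsection{Proof of Theorem \ref{thm_upper}}\label{app_upper}

Both methods store $O(p^k)$ numbers of polynomial size, with $k=2$ in part (b). With $O(s_r\log N)$ bits per number, each step is computed up to error $\lambda=N^{-s_r-1}$, which is below the bounds that we claim. On $\Ball$ we have $\Delta(w)\le C\|w-\wN\|^2$, so it suffices to bound distances.

For (a), use Lemmas \ref{lem_reg} and \ref{lem_surrogate} with $B=\{1,\dots,N\}$. Then $\Phi=\nabla L+Q$, so the iteration reads no data. We have $\|w_0-\wN\|\le C\delta$. As long as $w_{j-1}$ satisfies the same bound, \eqref{eqn_reg} gives $\|\nabla^{k+1}F_B\|\le C\delta$ on the segment from $w_{j-1}$ to $\wN$. Taylor's theorem and \eqref{eqn_surrogate} then yield
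\begin{equation}
\|w_j-\wN\|\le C\delta\,\|w_{j-1}-\wN\|^k+C\lambda .
\end{equation}
Since $s_j=1+ks_{j-1}$, induction gives $\|w_r-\wN\|\le(C\delta)^{s_r}$.

For (b), apply Lemma \ref{lem_reg} with $N$ replaced by each of the at most $p$ sample sizes $n$. Write $\delta_n=\sqrt{p/n}$ and let $w_n^\dagger$ minimize $L_n$. Within distance $p\delta_n$ of $w^*$, the Hessian of $L_n$ is at least $I/(2\kappa)$ and is $C$-Lipschitz. A unit Newton step from a point $w$ in this ball therefore produces $w^+$ with
\begin{equation}\label{eqn_newton}
\|w^+-w_n^\dagger\|\le C\|w-w_n^\dagger\|^2+\lambda .
\end{equation}
The right side is $O(p^2\delta_n^2)$, which is below $\delta_n$. Hence $\|w^+-w^*\|\le C\delta_n$, with a constant that does not depend on $n$, and $w^+$ lies in the ball for the next sample size. The initial point lies in the first ball by assumption. The first step on $L_N$ thus starts within $C\delta$ of $\wN$, and it is completed after at most two passes. After $r$ passes, \eqref{eqn_newton} has been applied $r-1$ times with $n=N$, which gives $\|w-\wN\|\le(C\delta)^{2^{r-1}}$. \qed

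\end{document}
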